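# Sharp Bounds and Counterexamples for the Feasibility Gap of Dual Descent in Random Access Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hu and Ribeiro operate random access fading networks by stochastic dual descent. Message passing correlates the terminals, so a link may deliver less than the rate assigned to it. Their main theorem asserts that this gap vanishes with the step size $\epsilon$. This paper shows that the gap is $O(\epsilon)$ if the problem is strictly feasible, the subgradients have bounded moments, and the terminals' dual functions are smooth at an optimal multiplier. This order is attained by a four-terminal network with Rayleigh fading, in which auxiliary variables are confined to compact intervals and idle links are omitted. For other rates and loads, the same network has zero optimal multipliers, and its gap exceeds a fixed positive constant for every step size and every initialization. For the unmodified algorithm, we give a two-terminal network with bounded fading and high signal to noise ratio where, from suitable initializations, every transmission collides. The published assertion is therefore false as stated. Private dithering gives a gap of $O(\sqrt\epsilon)$ without the smoothness condition.**

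***Index Terms*—Dual descent, random access, synchronization, wireless networking.**

## I. Introduction

Stochastic descent on a dual function is a standard way to operate a wireless network whose fading distribution is unknown. Its guarantees concern constraints that are convex in time averages. These hold exactly, while the utility is within $O(\epsilon)$ of optimal for step size $\epsilon$ [2], [3]. Random access does not fit this pattern. A packet is delivered when one terminal transmits and several others are silent. The delivered rate is thus the average of a product, whereas dual descent controls the average of each factor.

Hu and Ribeiro [1] identified this difficulty in their design of multihop networks with local channel state information. Theorem 1(i) of [1] asserts that the resulting feasibility gap is at most some function $M(\epsilon)$ that tends to zero. It gives no rate and does not say whether the gap is ever positive. Both questions matter because the multiplier updates never observe collisions. Any positive gap on a fully loaded link makes a queue grow linearly.

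Dual descent has been analyzed more finely in [4], which gives convergence rates, and in [5], which shows that the multipliers concentrate around their optimal values. These works do not treat products of decisions. A similar logarithmic decomposition is used for random access in [6], with averaged subgradients, diminishing steps, and a positive cost per transmission. We know of no earlier rate, lower bound, or counterexample for $M(\epsilon)$.

Several ideas used below come from earlier work. Fluctuations of constant step algorithms around a nondegenerate minimizer obey a Lyapunov equation [7]. Moment bounds from zero-drift identities, and collapse of the state onto a ray, are standard in heavy traffic analysis [8]. Unintended synchronization is known in other protocols [9], and the dithering we use is randomized smoothing [10]. Our analysis differs from [7] in that i) it must determine the sign of a small covariance between terminals, and ii) it must also handle a minimizer at the apex of a cone.

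After recalling the algorithm (Section II), we prove that $M(\epsilon)=O(\epsilon)$ under moment and smoothness conditions (Section III). We then show that this order is optimal and that smoothness cannot simply be dropped, using a Rayleigh fading network with bounded auxiliary variables and no idle links (Section IV). The obstruction is that access decisions depend only on ratios of multipliers. In an underloaded network the optimal multipliers are zero, and reducing $\epsilon$ can merely rescale the iterates without changing any decision. With bounded fading, high signal to noise ratio (SNR), and a suitable initialization, this effect can destroy all throughput of the unmodified algorithm (Section V). Section VI concludes.

## II. Problem Formulation

We use the model of [1]. Terminal $i$ has neighbors $\mathcal N(i)$, and the terminals that interfere with link $(i,j)$ form the set $\mathcal M_i(j)=\mathcal N(j)\cup\{j\}\setminus\{i\}$. The gains $h_{ij}(t)$ are atomless, independent across links, and i.i.d. across slots. Having seen its outgoing gains, terminal $i$ selects powers $p_{ij}\in[0,p_{ij}^{\max}]$ and indicators $q_{ij}\in\{0,1\}$ with $q_i:=\sum_jq_{ij}\le1$. The attempted and delivered rates are

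$$\hat x_{ij}=C_{ij}(h_{ij}p_{ij})\,q_{ij},\qquad \hat c_{ij}=\hat x_{ij}\prod_{l\in\mathcal M_i(j)}(1-q_l).\tag{1}$$

### A. Dual Descent Algorithm

Problem (11) of [1] maximizes a concave utility $\sum U_i^k(a_i^k)-\sum V_i(p_i)$ of admission rates and average powers. Its constraints require the following slacks to have nonnegative means:

$$\begin{aligned}
s_{\lambda_i^k}&=\textstyle\sum_j(r_{ij}^k-r_{ji}^k)-a_i^k, & s_{\mu_{ij}}&=1+\tilde c_{ij}-\textstyle\sum_kr_{ij}^k,\\
s_{\nu_{ij}}&=\log x_{ij}+\textstyle\sum_{l\in\mathcal M_i(j)}\log(1-y_l)-\tilde c_{ij}, & s_{\alpha_{ij}}&=\hat x_{ij}-x_{ij},\\
s_{\beta_i}&=y_i-q_i, & s_{\xi_i}&=p_i-\textstyle\sum_jp_{ij}q_{ij}.
\end{aligned}\tag{2}$$

Flow conservation is not imposed at destinations. The variables $a,r,p$ lie in compact intervals, and $0\le\tilde c_{ij}\le\tilde c_{ij}^{\max}$ as in [1, (23)]. The optimal value is denoted $\tilde{\mathsf P}$.

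Let $\Lambda=(\lambda,\mu,\nu,\alpha,\beta,\xi)$. In slot $t$ the algorithm maximizes the utility plus $\Lambda(t)^T\mathbf s$ for the current gains, and then sets

$$\Lambda(t+1)=[\Lambda(t)-\epsilon\,\mathbf s(t)]^+.\tag{3}$$

In particular, $x_{ij}=\nu_{ij}/\alpha_{ij}$ and $1-y_i=\min\{1,N_i/\beta_i\}$, where $N_i$ is the sum of $\nu$ over the links that $i$ interferes with.

We call $\pi_i=((\alpha_{ij})_j,\beta_i,\xi_i)$ the *prices* of terminal $i$. The dual function $g$ is the sum of a convex function that does not involve the channels and the convex Lipschitz functions

$$W_i(\pi_i)=\mathbb E\sup_{q,p}\Big[\sum_j\alpha_{ij}\hat x_{ij}-\beta_iq_i-\xi_i\sum_jp_{ij}q_{ij}\Big],\tag{4}$$

which we define for all real $\pi_i$.

Write $\mathbb E_t$ for expectation given the past at the start of slot $t$. Then $\bar{\mathbf s}:=\mathbb E_t\mathbf s$ is a subgradient of $g$ at $\Lambda(t)$. With $X_{ij}=\mathbb E_t\hat x_{ij}$ and $Y_l=\mathbb E_tq_l$, independence of the gains gives

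$$\mathbb E_t\hat c_{ij}=X_{ij}\prod_{l\in\mathcal M_i(j)}(1-Y_l).\tag{5}$$

### B. Feasibility Gap

The link layer hands traffic to the physical layer at rate $c_{ij}=1+\tilde c_{ij}$. The feasibility gap up to time $T$ is

$$\Gamma_{ij}(T)=\frac1T\sum_{t<T}\big[c_{ij}(t)-\hat c_{ij}(t)\big].\tag{6}$$

Theorem 1(i) of [1] asserts that its limit is almost surely at most $M(\epsilon)$, with $M(\epsilon)\to0$, under three hypotheses:

- (h1) $\mathbb E_t\|\mathbf s(t)\|^2\le\hat S^2$ for all $t$.
- (h2) The problem is strictly feasible.
- (h3) The dual function has a unique minimizer.

We write (h1+) when, in addition to (h1), each conditional moment of $\|\mathbf s(t)\|$ is bounded by a constant.

Section III permits, and Section IV uses, the following conventions. Section V uses none of them.

- C1) The variables $x_{ij}$ and $1-y_i$ are confined to compact subintervals of $(0,\infty)$, like the auxiliary variables in [6]. Rayleigh fading requires some such bound, since one large rate can set $\alpha_{ij}=0$ and make $x_{ij}$ infinite.
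- C2) Neighbor pairs that carry no traffic are not treated as links, although they still interfere.
- C3) Vacuous constraints are dropped with their multipliers. A terminal with no cost or effective limit on average power transmits at full power. A terminal whose transmissions interfere with no link has no $y_i,\beta_i$ and always transmits. A terminal without links is silent.

### C. Time Averages

Given a sample path and a sequence of horizons $T_n\to\infty$, we pass to a subsequence along which all of the countably many time averages used below converge. We denote these limits by $\langle\cdot\rangle$. Our estimates do not depend on the subsequence, so they apply to every limit point of (6). The letter $K$ denotes a positive constant that may change from line to line.

*Lemma 1:* Assume (h1+) and (h2), and fix $\epsilon$ and $\Lambda(0)$. Almost surely, the time averages of every power of $\|\Lambda(t)\|$ are bounded, $\langle\hat c_{ij}\rangle=\langle\mathbb E_t\hat c_{ij}\rangle$, and $\langle\bar{\mathbf s}\rangle\ge0$. Moreover, each function $F$ of polynomial growth satisfies

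$$\big\langle\mathbb E_tF(\Lambda(t+1))-F(\Lambda(t))\big\rangle=0\quad\text{a.s.}\tag{7}$$

*Proof:* See Appendix A. ∎

## III. Feasibility at Smooth Prices

The proof in [1] uses continuity of $X_{ij}$ and $Y_i$ in the prices [1, Lemma 3]. These functions are invariant under positive scaling and are not constant, so they are discontinuous at $\pi_i=0$. Part i) of the next theorem recovers the assertion of [1] under a hypothesis that excludes this case. Part ii) supplies a rate. Neither part needs (h3).

*Theorem 1:* Assume (h1+) and (h2). Fix a dual minimizer $\Lambda^*$ and a link $(i,j)$. Suppose that $W_l$ is differentiable at $\pi_l^*$ for every $l\in\{i\}\cup\mathcal M_i(j)$.

i) **Vanishing gap.** There is a function $M(\epsilon)\to0$ such that $\limsup_T\Gamma_{ij}(T)\le M(\epsilon)$ a.s., for every $\Lambda(0)$.

ii) **Linear rate.** Suppose further that, for these $l$ and all $\mathbf u$,

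$$W_l(\pi_l^*+\mathbf u)-W_l(\pi_l^*)-\nabla W_l(\pi_l^*)^T\mathbf u\le\tfrac L2\|\mathbf u\|^2.\tag{8}$$

Then, with $\bar C=\max\{1,\mathbb E\,C_{ij}(h_{ij}p_{ij}^{\max})\}$, one can take

$$M(\epsilon)=\tfrac12\,|\mathcal M_i(j)|\,\bar CL\hat S^2\,\epsilon.\tag{9}$$

Smoothness can be imposed on any network at a small cost in utility.

*Corollary 1:* Assume (h1+) and (h2), and let $\epsilon\le1$. Suppose each terminal chooses $q_{ij}$ and $p_{ij}$ after adding fresh independent uniform variables on $[0,\sqrt\epsilon]$ to its prices. Then, almost surely, every link has $\limsup_T\Gamma_{ij}(T)\le K\sqrt\epsilon$, and the limiting utility of the time averages is at least $\tilde{\mathsf P}-K\sqrt\epsilon$.

*Remark 1:* Condition (8) holds for a terminal with fixed power and $\beta^*>0$ whose rates $C_j$ have bounded densities and finite variance. This covers Shannon rates under Rayleigh fading. To verify it, give link $j$ the score $\omega_j=\alpha_j^*C_j-\beta^*$, and give silence $\omega_0=C_0=0$. The left side of (8) is at most

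$$\sum_{j\ne k}\mathbb E\big(\|\mathbf u\|(2+C_j+C_k)-|\omega_j-\omega_k|\big)^+.$$

Pairs of links with $\alpha_j^*=\alpha_k^*=0$ may be omitted, since neither link is selected at $\pi^*$. If $\alpha_j^*>0$ and $\mathbf u$ is small, the integrand has height and width $O(\|\mathbf u\|(1+C_k))$ as a function of $C_j$. The case $\alpha_k^*>0$ is symmetric. In the remaining pairs $|\omega_j-\omega_k|=\beta^*$, and $(v-\beta^*)^+\le v^2/\beta^*$. Thus each term is $O(\|\mathbf u\|^2)$ for small $\mathbf u$. The Lipschitz property covers large $\mathbf u$.

### A. Proof of Theorem 1

Let $\mathbf w_l(t)$ be the conditional mean of $((\hat x_{lj})_j,-q_l,-\sum_jp_{lj}q_{lj})$. It is a subgradient of $W_l$ at $\pi_l(t)$, so

$$D_l:=W_l(\pi_l^*)-W_l(\pi_l)-\mathbf w_l^T(\pi_l^*-\pi_l)\ge0.$$

The analogous quantity for the remaining part of $g$ is also nonnegative. Hence

$$\bar{\mathbf s}^T(\Lambda-\Lambda^*)\ge g(\Lambda)-g(\Lambda^*)+\sum_lD_l.$$

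Apply (7) to $\|\Lambda-\Lambda^*\|^2$. Since the projection in (3) does not increase this function,

$$\big\langle g(\Lambda)-g(\Lambda^*)\big\rangle+\sum_l\langle D_l\rangle\le\epsilon\hat S^2/2.\tag{10}$$

Put $\mathbf w_l^*=\nabla W_l(\pi_l^*)$, and let $E_l(\mathbf u)$ be the left side of (8). The subgradient inequality, evaluated at $\pi_l^*+\mathbf u$, reads

$$(\mathbf w_l-\mathbf w_l^*)^T\mathbf u\le D_l+E_l(\mathbf u).$$

For i), take $\mathbf u$ of length $\sqrt\epsilon$ along $\mathbf w_l-\mathbf w_l^*$. Then $E_l(\mathbf u)=o(\sqrt\epsilon)$, so (10) gives $\langle\|\mathbf w_l-\mathbf w_l^*\|\rangle\to0$. For ii), take $\mathbf u=(\mathbf w_l-\mathbf w_l^*)/L$. Summing over $l\in\{i\}\cup\mathcal M_i(j)$ gives

$$\sum_l\big\langle\|\mathbf w_l-\mathbf w_l^*\|^2\big\rangle\le L\hat S^2\epsilon.\tag{11}$$

Let $\mathbf v=(X_{ij},(Y_l)_{l\in\mathcal M_i(j)})$, and let $f(\mathbf v)$ be the right side of (5). By $\langle\bar{\mathbf s}\rangle\ge0$ and Jensen's inequality, as in [1],

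$$\langle c_{ij}\rangle\le e^{\langle\tilde c_{ij}\rangle}\le\langle x_{ij}\rangle\prod_l(1-\langle y_l\rangle)\le f(\langle\mathbf v\rangle).$$

The gap is therefore at most $f(\langle\mathbf v\rangle)-\langle f(\mathbf v)\rangle$. Part i) follows because $f$ is Lipschitz on the range of $\mathbf v$.

For ii), expand $f$ about $\langle\mathbf v\rangle$. The linear term averages to zero, the Hessian has norm at most $|\mathcal M_i(j)|\bar C$, and $\langle\|\mathbf v-\langle\mathbf v\rangle\|^2\rangle$ is at most the left side of (11). This gives (9). ∎

### B. Proof of Corollary 1

Dithering replaces $W_i$ by its average over a cube of side $\sqrt\epsilon$. This changes $W_i$ by $O(\sqrt\epsilon)$ and makes its gradient Lipschitz with $L=O(1/\sqrt\epsilon)$. Equation (5) and the proofs of Lemma 1 and Theorem 1 apply to the smoothed dual function, so (9) bounds the gap.

The selected variables maximize the expected Lagrangian to within $K\sqrt\epsilon$. By weak duality, their utility is at least $\tilde{\mathsf P}-K\sqrt\epsilon-\Lambda^T\bar{\mathbf s}$. Equation (7) for $\|\Lambda\|^2$ gives $\langle\Lambda^T\bar{\mathbf s}\rangle\le\epsilon\hat S^2/2$. Concavity of the utility completes the proof. ∎

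## IV. Lower Bounds Under Rayleigh Fading

Correlation alone does not produce a positive gap, because the use of Jensen's inequality above leaves a safety margin of the same order. The following examples show that correlation can exceed this margin.

*Theorem 2:* Under C1)–C3), there is a four-terminal network with Rayleigh fading, Shannon rates, and linear utilities that has two instances, both satisfying (h1+), (h2), and (h3), with the following properties.

i) **The linear rate is attained.** In instance A, (8) holds at every terminal. There is $\kappa>0$ such that, for all small $\epsilon$ and every $\Lambda(0)$, almost surely every limit point of $\Gamma_{34}(T)$ equals

$$\kappa\epsilon+O(\epsilon^{5/4}).$$

ii) **The gap need not vanish.** In instance B, $\Lambda^*=0$. There is $\Gamma_0>0$ such that, for every $\epsilon>0$ and every $\Lambda(0)$,

$$\liminf_{T\to\infty}\Gamma_{34}(T)\ge\Gamma_0\quad\text{a.s.}$$

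In both instances, two contending terminals acquire a slight tendency to take turns. A third link, which needs both of them to be silent, then finds fewer free slots than the algorithm assumes.

The constants $\kappa$ and $\Gamma_0$ are small, and we have not optimized them. However, $\Gamma_0$ does not depend on the offered load $a_0<1$ introduced below. If $a_0>1-\Gamma_0$, the utility guarantee of [1] implies that admitted traffic accumulates linearly for all small $\epsilon$, although the load is strictly feasible.

### A. Construction

Terminals 1, 2, and 4 are mutual neighbors, and terminal 3 neighbors only 4. The links are $(1,2)$, $(2,1)$, and $(3,4)$, which we index by their transmitters. Powers equal one and the gains $h_i$ are exponential with mean one. Terminal 3 always transmits, and terminal 4 never does. Thus $N_1=\nu_2+\nu_3$ and $N_2=\nu_1+\nu_3$. In C1), any intervals that allow $x_i\in[1,3]$ and $y_i\in[0,1/2]$ will do.

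For a small $\sigma>0$, to be fixed in Lemma 2, the rates are

$$C_i=R_iG_i,\qquad G_i=\sigma\log\Big(1+\frac{e^{1/\sigma}-1}{\log3}\,h_i\Big).\tag{12}$$

Then $\Pr[G_i>1]=1/3$ and $|G_i-1|\le\sigma|\log(h_i/\log3)|$. Hence $\chi:=\mathbb E[G_i;G_i>1]=1/3+O(\sigma)$. The density $f_G(1)$ is of exact order $1/\sigma$.

Each link carries only its own one-hop flow, with $U(a)=a$ and $r\in[0,2]$. Unless stated otherwise, $a\in[0,a_0]$ for a fixed $a_0\in(0,1)$, and $\tilde c^{\max}=0$. Such a link has $c=1$, and the approximation $e^{\tilde c}\approx1+\tilde c$ of [1] is exact on it. Set

$$R_2=\frac3{2\chi},\qquad R_3=\frac{9(1+\delta)}{4\,\mathbb EG_3}.$$

- **Instance A:** $\delta=0$ and $R_1=2/\chi$. Link 1 has $a_1\in[0,2]$ and $\tilde c_1\in[0,1]$. Put $\tilde c^*=\log(4/3)$.
- **Instance B:** $\delta>0$ is small and $R_1=R_2$. Put $\tilde c^*=0$.

Hypothesis (h1+) is immediate. For (h2), set $\tilde c_1=0$ and start from the policy in which terminals 1 and 2 transmit when $G_i>1$. The link rates are then $e^{\tilde c^*}$, $1$, and $1+\delta$. In A, lower the access probability of terminal 1 slightly. In B, raise both access probabilities slightly, which increases the first two rates with derivative $R_2(2/3-\chi)>0$. In either case all three rates then exceed one, and the other constraints can be made strict.

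### B. Proof of Theorem 2

The proof consists of three arguments.

- A1) Up to negligible terms, the gap is minus the time average of a function $\Psi$ of the multipliers that has no linear part.
- A2) The quadratic part of $\Psi$ has negative mean under the covariance given by a Lyapunov equation (Lemma 2).
- A3) The fluctuations have this covariance up to a scalar factor. The factor is $\epsilon$ in A (Lemma 3), and it is bounded below independently of $\epsilon$ in B (Lemma 4).

We begin with the dual function. Let $\mathbf z=(\nu_1,\nu_2,\nu_3,\alpha_1,\alpha_2,\alpha_3,\beta_1,\beta_2)$. Then

$$g=g_0(\mathbf z)+\tilde c^*\nu_1+\tfrac94\delta\alpha_3+\sum_{i=1}^3g_i,\tag{13}$$

where

$$g_i=a_i^{\max}(1-\lambda_i)^++2(\lambda_i-\mu_i)^++\mu_i+\tilde c_i^{\max}(\mu_i-\nu_i)^+.$$

The function $g_0$ is convex and positively homogeneous. Where the bounds on $x$ and $y$ are inactive,

$$g_0=\sum_{i=1}^3\nu_i\Big(\log\frac{\nu_i}{\alpha_i}-1\Big)+\sum_{i=1}^2\Big[N_i\Big(\log\frac{N_i}{\beta_i}-1\Big)+\beta_i+\mathbb E(\alpha_iC_i-\beta_i)^+\Big]+\tfrac94\alpha_3-\tilde c^*\nu_1.$$

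Put $\beta=1/\chi$, and define the positive vector $\mathbf z^*$ by

$$\nu_i=1,\quad\beta_i=\beta,\quad\alpha_i=\beta/R_i\quad(i=1,2),\qquad\nu_3=\tfrac23\beta-1,\quad\alpha_3=\tfrac49\nu_3.$$

Substitution gives $\nabla g_0(\mathbf z^*)=0$. Hence $g_0\ge0$, with equality on the ray through $\mathbf e=\mathbf z^*/\|\mathbf z^*\|$.

For $i=1,2$, let $k_i=1+R_i^2$, and let $\mathbf n_i$ be the unit vector with entries $(R_i,-1)/\sqrt{k_i}$ in the coordinates $(\alpha_i,\beta_i)$. With $\varphi=f_G(1)/\beta$, we have $\nabla Y_i(\mathbf z^*)=\varphi\sqrt{k_i}\,\mathbf n_i$. The Hessian of $g_0$ at $\mathbf z^*$ is

$$\mathbf H=\mathbf B+\varphi\sum_{i=1}^2k_i\mathbf n_i\mathbf n_i^T,\qquad
\mathbf u^T\mathbf B\mathbf u=\sum_{i=1}^3\nu_i\Big(\frac{u_{\nu_i}}{\nu_i}-\frac{u_{\alpha_i}}{\alpha_i}\Big)^2+\sum_{i=1}^2N_i\Big(\frac{u_{N_i}}{N_i}-\frac{u_{\beta_i}}{\beta}\Big)^2,$$

where $u_{N_1}=u_{\nu_2}+u_{\nu_3}$ and $u_{N_2}=u_{\nu_1}+u_{\nu_3}$.

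A vector in the kernel of $\mathbf H$ changes $\nu_i,\alpha_i,\beta_i,N_i$ by the same relative amount for $i=1,2$. The relative change of each of $\nu_1,\nu_2$ is then a proper convex combination of those of the other two $\nu$'s, so all relative changes are equal. Thus the kernel is spanned by $\mathbf e$. By convexity and homogeneity,

$$g_0(\mathbf z)\ge\frac{\|\mathbf z-(\mathbf e^T\mathbf z)\mathbf e\|^2}{K\,\mathbf e^T\mathbf z}\qquad(\mathbf z\ge0,\ \mathbf z\ne0).\tag{14}$$

We can now check (h3). On a link with $\tilde c^{\max}=0$, we have $g_i\ge a_0+(1-a_0)\max\{\lambda_i,\mu_i\}$. With (13) and (14), this shows that $0$ is the only minimizer in B. In A, the inequalities $0<\tilde c^*<1$ give

$$g_1+\tilde c^*\nu_1\ge1+\tilde c^*+\big(|1-\lambda_1|+|\lambda_1-\mu_1|+|\mu_1-\nu_1|\big)/K.$$

The only minimizer in A therefore has $\mathbf z=\mathbf z^*$, $\lambda_1=\mu_1=1$, and all other entries zero. Writing $d=\|\Lambda-\Lambda^*\|$ and using convexity again,

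$$g(\Lambda)-g(\Lambda^*)\ge\big(\min\{d,d^2\}+|\nu_1-1|\big)/K\qquad\text{in A}.\tag{15}$$

To establish A1), define relative deviations by $x_3=\frac94(1+v_3)$ and, for $i=1,2$, by $1-y_i=\frac23(1+v_i)$ and $1-Y_i=\frac23(1+\bar v_i)$. Then

$$\mathbb E_t\hat c_{34}=(1+\delta)(1+\bar v_1)(1+\bar v_2),\qquad \bar s_{\nu_3}=\sum_{i=1}^3\log(1+v_i),$$

while $\frac49\bar s_{\alpha_3}=\delta-v_3$ and $\frac32\bar s_{\beta_i}=\bar v_i-v_i$. Combining these gives the exact identity

$$\mathbb E_t\hat c_{34}-1=\Psi+\bar s_{\nu_3}+\tfrac49\bar s_{\alpha_3}+\tfrac32(\bar s_{\beta_1}+\bar s_{\beta_2})+\delta(\bar v_1+\bar v_2+\bar v_1\bar v_2),\tag{16}$$

where

$$\Psi=\bar v_1\bar v_2+\sum_{i=1}^3\big[v_i-\log(1+v_i)\big].$$

The first term of $\Psi$ measures correlation, and the sum is the safety margin. The function $\Psi$ is bounded and invariant under scaling of $\mathbf z$. It satisfies $\Psi(\mathbf z^*+\mathbf u)=\mathbf u^T\mathbf Q\mathbf u+O(\|\mathbf u\|^3)$, with

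$$\mathbf u^T\mathbf Q\mathbf u=\tfrac94\varphi^2\sqrt{k_1k_2}\,(\mathbf n_1^T\mathbf u)(\mathbf n_2^T\mathbf u)+\tfrac12\Big(\frac{u_{\nu_3}}{\nu_3}-\frac{u_{\alpha_3}}{\alpha_3}\Big)^2+\tfrac12\sum_{i=1}^2\Big(\frac{u_{N_i}}{N_i}-\frac{u_{\beta_i}}\beta\Big)^2.\tag{17}$$

For the rest of this section and in Appendices B–D, $\mathbf s$ denotes only the components belonging to $\mathbf z$. Let $\boldsymbol\Sigma$ be their covariance at $\mathbf z^*$ for $\delta=0$. Let $\mathcal T$ be the subspace $\{u_{\nu_1}=0\}$ in A and $\mathbf e^\perp$ in B, and let $\Pi$ be the orthogonal projection onto it. The matrix $\mathbf H_{\mathcal T}=\Pi\mathbf H\Pi$ is positive definite on $\mathcal T$. Hence there is a unique $\mathbf S=\Pi\mathbf S\Pi$ with

$$\mathbf H_{\mathcal T}\mathbf S+\mathbf S\mathbf H_{\mathcal T}=\Pi\boldsymbol\Sigma\Pi.\tag{18}$$

Define $\kappa=-\operatorname{tr}(\mathbf Q\mathbf S)$. The next three lemmas are proved in Appendices B, C, and D.

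*Lemma 2:* In both instances, $\kappa>0$ for all sufficiently small $\sigma$.

We fix such a $\sigma$. Constants in Lemmas 3 and 4 may depend on it.

*Lemma 3:* In A, as $\epsilon\to0$ and uniformly in $\Lambda(0)$,

$$\langle\Psi\rangle=-\kappa\epsilon+O(\epsilon^{5/4}),\qquad\langle\bar{\mathbf s}\rangle=O(\epsilon^{3/2}).$$

*Lemma 4:* In B, let $m=\langle(1+\mathbf e^T\mathbf z/\epsilon)^{-1}\rangle$. Then $m\ge\delta/K$. As $\delta\to0$, uniformly in $\epsilon$ and $\Lambda(0)$,

$$\langle\Psi\rangle=-\kappa\|\mathbf z^*\|m+o(m),\qquad\langle\bar{\mathbf s}\rangle=o(m),\qquad\delta\langle|\bar v_1|+|\bar v_2|\rangle=o(m).$$

The quantity $m$ acts as an effective step size. Its lower bound is set by the spare capacity $\delta$, whatever the value of $\epsilon$.

Since $c_{34}=1$, averaging (16) shows that the gap is $\kappa\epsilon+O(\epsilon^{5/4})$ in A. In B, for a sufficiently small fixed $\delta$, the gap is at least $\kappa\|\mathbf z^*\|m/2\ge\delta/K=:\Gamma_0$. ∎

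## V. Complete Loss of Throughput

We now drop C1)–C3) and run the algorithm exactly as in [1]. Two terminals each send one flow to the other. They have $U(a)=a$ on $[0,a_0]$ with $0<a_0<1$, together with $r^{\max}=2$, $\tilde c^{\max}=0$, $V=0$, $p_{ij}^{\max}=1$, and $p_i^{\max}=2$. The gains have any atomless distributions on a compact subinterval of $(0,\infty)$. The rate function is $R\log(1+Php)/\log P$.

*Theorem 3:* There are $R>4$ and a nonempty open set $\mathcal O\subset\mathbb R^6$ such that the following holds for all sufficiently large $P$ and every $\epsilon>0$. If $\xi(0)=0$ and $(\nu,\alpha,\beta)(0)\in\epsilon\,\mathcal O$, then both terminals transmit in every even slot and neither transmits in any odd slot. Consequently,

$$\Gamma_{12}(T)=\Gamma_{21}(T)=1\quad\text{for all }T.$$

Hypotheses (h2) and (h3) hold, and (h1) holds throughout the run with $\hat S$ independent of $\epsilon$. The same collisions occur for varying steps with $\epsilon_0=\epsilon$, provided that $\sup_t|\epsilon_t/\epsilon_{t+1}-1|$ is sufficiently small.

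The last statement covers diminishing steps proportional to $1/(t+t_0)$ with $t_0$ large.

*Proof:* Let $j$ be the terminal other than $i$, and associate with link $i$ the triple $(\nu,\alpha,\beta)=(\nu_i,\alpha_i,\beta_j)/\epsilon$. Suppose both terminals make the same decision $q$, that $\nu<\beta$, and that no projection occurs. Then (3) applies to this triple the map

$$T_q(\nu,\alpha,\beta)=\Big(\nu-\log\frac{\nu^2}{\alpha\beta},\ \ \alpha+\frac\nu\alpha-C_iq,\ \ \beta+\frac\nu\beta-1+q\Big),\tag{19}$$

where $C_i$ is the current rate.

We first find an orbit of period two when $C_i=R$. For a small $\eta>0$ and unknowns $u,v$, put

$$x_0=\frac{e^v}u,\quad x_1=\frac{e^{-v}}{1-u},\quad R=x_0+x_1,\quad n_0=\frac1\eta,\quad n_1=n_0-v,$$

$$\mathbf o_0=n_0\Big(1,\frac1{x_0},\frac1u\Big),\qquad\mathbf o_1=n_1\Big(1,\frac1{x_1},\frac1{1-u}\Big).$$

Then $T_1\mathbf o_0=\mathbf o_0+(-v,-x_1,u)$ and $T_0\mathbf o_1=\mathbf o_1-(-v,-x_1,u)$. The two points therefore form an orbit if

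$$\frac{1-\eta v}{1-u}-\frac1u=\eta u,\qquad ue^{-v}-(1-\eta v)(1-u)e^v=\frac{\eta e^{-v}}{1-u}.\tag{20}$$

At $\eta=0$, the point $(u,v)=(1/2,0)$ solves (20), and the Jacobian in $(u,v)$ has rows $(8,0)$ and $(2,-1)$. The implicit function theorem gives a solution with $u=\frac12+\frac\eta{16}+O(\eta^2)$ and $v=O(\eta)$. Since $u\ne1/2$, we have $R\ge2/\sqrt{u(1-u)}>4$.

Next we check the decisions along the orbit. When both triples equal $\mathbf o_k$, a terminal transmits if and only if the value $\omega_k$ of $R\alpha-\beta$ at $\mathbf o_k$ is positive. As $\eta\to0$, we have $\omega_0-\omega_1=Rx_1+u\to17/2$. Also,

$$\omega_0+\omega_1=\frac1\eta\Big[\frac{R^2}{x_0x_1}-\frac1{u(1-u)}\Big]+(n_1-n_0)\Big[\frac R{x_1}-\frac1{1-u}\Big]\to0,$$

because both terms in the first bracket are $4+O(\eta^2)$ and the second bracket is $O(\eta)$. Thus $\omega_0>0>\omega_1$ for small $\eta$.

The orbit is attracting. The Jacobian of (19) is $\mathbf I-\nabla^2\psi$, where $\psi=\nu\log(\nu^2/\alpha\beta)$. At $\mathbf o_k$ this Hessian is positive semidefinite, has norm $O(\eta)$, and has kernel spanned by $\mathbf o_k$. The Jacobian therefore fixes $\mathbf o_k$ and strictly shortens every vector not parallel to it. Since $u\ne1-u$, the vectors $\mathbf o_0$ and $\mathbf o_1$ are not parallel. The product of the two Jacobians thus has norm less than one.

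Fix $\eta$ and a small ball $\mathcal B$ about $\mathbf o_0$ on which $T_0\circ T_1$ is a strict contraction. Take it small enough that, over two slots, both decisions keep a positive margin and (19) applies. As $P\to\infty$, the full-power rates converge uniformly to $R$. For large $P$, two slots therefore map $\mathcal O=\mathcal B\times\mathcal B$ into itself with the stated decisions, whatever the gains. Varying steps only multiply (19) by $\epsilon_t/\epsilon_{t+1}$, which is another small perturbation.

The power multipliers do not disturb this pattern. A transmission raises $\xi_i$ to at most $\epsilon_t$. A positive $\xi_i$ only reinforces silence in the odd slot, where $p_i=2$ returns it to zero.

Finally, the slacks are bounded along the run, which gives (h1). All full-power rates exceed 4 for large $P$, so access probabilities of $1/2$ give link rates above one. Hence $a=a_0$ is attained at a strictly feasible point. This gives (h2) and $g(\Lambda)\ge g(0)+\|\Lambda\|/K$, which implies (h3). ∎

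*Remark 2:* The example does not depend on holding $\tilde c$ fixed. Take instead $\tilde c\in[-1,1]$, $a\in[0,1]$, and a small constant $\epsilon$, and start at $(\lambda,\mu)=\epsilon(n_0,n_0+1)$. This pair alternates with $\epsilon(n_0+1,n_0-1)$, while $\tilde c$ alternates between $1$ and $-1$. The proof applies with $n_1=n_0-v+1$. In (20), $\eta v$ becomes $\eta(v-1)$, which gives $u=\frac12-\frac{3\eta}{16}+O(\eta^2)$.

## VI. Conclusion

We studied the rate lost to correlation in the algorithm of [1]. Under strict feasibility, bounded moments, and condition (8), the loss is $O(\epsilon)$, and this order cannot be improved. When the optimal prices are zero, the loss can stay bounded away from zero for all step sizes, even with Rayleigh fading. With bounded fading and a suitable initialization, it can be total. Dithering the prices restores a vanishing gap. Parts (ii) and (iii) of [1, Theorem 1] are not contradicted, but the admitted traffic that they describe need not be delivered. How large the gap can be under Rayleigh fading remains open.

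## Appendix A: Proof of Lemma 1

Strict feasibility gives $\Lambda^T\bar{\mathbf s}\ge g(\Lambda)-g(0)\ge\|\Lambda\|/K-K$. Expanding $\|\Lambda-\epsilon\mathbf s\|^{2k}$ and using (h1+) yields

$$\mathbb E_t\|\Lambda(t+1)\|^{2k}\le\|\Lambda(t)\|^{2k}-\|\Lambda(t)\|^{2k-1}/K+K,\tag{21}$$

where $K$ depends on $k$ and $\epsilon$. Summing shows that $\sum_{t<T}\mathbb E\|\Lambda(t)\|^k=O(T)$ for every $k$. By partial summation, $\sum_{t\ge1}t^{-2}\,\mathbb E\|\Lambda(t)\|^k<\infty$.

It follows that $F(\Lambda(t))/t\to0$ almost surely. The strong law for square integrable martingale differences also applies to $F(\Lambda(t+1))-\mathbb E_tF(\Lambda(t+1))$ and to $\hat c_{ij}-\mathbb E_t\hat c_{ij}$. Telescoping gives (7) along the full sequence of horizons. Combining this with (21) bounds the time averages. Finally, $\Lambda(t+1)\ge\Lambda(t)-\epsilon\mathbf s(t)$, so (7) for the coordinate functions gives $\langle\bar{\mathbf s}\rangle\ge0$. ∎

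## Appendix B: Proof of Lemma 2

All estimates here are for $\sigma\to0$. The vectors $\mathbf n_1,\mathbf n_2$ lie in $\mathcal T$. Let $\mathbf P$ project onto their orthogonal complement in $\mathcal T$. The quantities $\mathbf z^*,\mathbf B,\mathbf n_i,\mathbf P$ converge, and the kernel argument of Section IV-B also applies to their limits. Hence $\mathbf B'=\mathbf{PBP}$ is uniformly positive definite on the range of $\mathbf P$.

At $\mathbf z^*$, the noise $\mathbf s-\bar{\mathbf s}$ equals $\sum_{i=1}^2\sqrt{k_i}(q_i-\frac13)\mathbf n_i$ plus a term of root mean square $O(\sigma)$. Different terminals contribute independently. Therefore

$$\mathbf n_i^T\boldsymbol\Sigma\mathbf n_i=\tfrac29k_i+O(\sigma),\quad\mathbf n_1^T\boldsymbol\Sigma\mathbf n_2=0,\quad\mathbf P\boldsymbol\Sigma\mathbf n_i=O(\sigma),\quad\mathbf P\boldsymbol\Sigma\mathbf P=O(\sigma^2).$$

Put $S_{ij}=\mathbf n_i^T\mathbf S\mathbf n_j$, $\mathbf t_i=\mathbf{PSn}_i$, $\mathbf S'=\mathbf{PSP}$, and $\mathbf b_i=\mathbf{PBn}_i$. Let $\gamma_i=\mathbf n_i^T\mathbf H\mathbf n_i=\varphi k_i+O(1)$, which is of order $1/\sigma$. Since $\mathbf n_1^T\mathbf H\mathbf n_2=0$, the blocks of (18) are

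$$(\gamma_i+\gamma_j)S_{ij}+\mathbf b_i^T\mathbf t_j+\mathbf b_j^T\mathbf t_i=\mathbf n_i^T\boldsymbol\Sigma\mathbf n_j,\tag{22}$$

$$(\gamma_i\mathbf I+\mathbf B')\mathbf t_i+\sum_jS_{ij}\mathbf b_j+\mathbf S'\mathbf b_i=\mathbf P\boldsymbol\Sigma\mathbf n_i,\tag{23}$$

$$\mathbf B'\mathbf S'+\mathbf S'\mathbf B'+\sum_i(\mathbf b_i\mathbf t_i^T+\mathbf t_i\mathbf b_i^T)=\mathbf P\boldsymbol\Sigma\mathbf P.\tag{24}$$

Let $\tau=\max_i\|\mathbf t_i\|$. Equations (22) and (24) give $S_{ij}=O(\sigma+\sigma\tau)$ and $\mathbf S'=O(\sigma^2+\tau)$. Then (23) gives $\tau=O(\sigma^2+\sigma\tau)$, so $\tau=O(\sigma^2)$. Substituting back gives $\mathbf S'=O(\sigma^2)$, $S_{12}=O(\sigma^3)$, and

$$S_{ii}=\frac1{9\varphi}+O(\sigma^2),\qquad\mathbf t_i=\frac1{\gamma_i}\Big(\mathbf P\boldsymbol\Sigma\mathbf n_i-\frac{\mathbf b_i}{9\varphi}\Big)+O(\sigma^3).$$

The vector $\mathbf{Bn}_i$ is supported on the $\nu$ coordinates and on $(\alpha_i,\beta_i)$. Its $\nu$ entries are $(-R_1^2,1,1)/(\beta\sqrt{k_1})$ for $i=1$ and $(1,-R_2^2,1)/(\beta\sqrt{k_2})$ for $i=2$. Applying $\mathbf P$ subtracts a multiple of $\mathbf n_i$. In A it also deletes the $\nu_1$ entry. In B it does nothing more, because $\mathbf{Be}=0$.

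Since $\boldsymbol\Sigma\mathbf n_j$ is supported on $(\alpha_j,\beta_j)$, we have $\mathbf b_i^T\boldsymbol\Sigma\mathbf n_j=0$ for $i\ne j$. Moreover,

$$\mathbf b_1^T\mathbf b_2=-\frac{\Theta}{\beta^2\sqrt{k_1k_2}},\qquad\Theta=\begin{cases}R_2^2-1&\text{in A},\\R_1^2+R_2^2-1&\text{in B}.\end{cases}$$

Equation (22) now gives $S_{12}=\mathbf b_1^T\mathbf b_2/(9\varphi\gamma_1\gamma_2)+O(\sigma^4)$. By (17),

$$\kappa=-\tfrac94\varphi^2\sqrt{k_1k_2}\,S_{12}-\sum_{i=1}^2\frac{S_{ii}}{2k_i\beta^2}+O(\sigma^2)
=\frac{\frac94\Theta-\frac12(k_1+k_2)}{9\varphi\beta^2k_1k_2}+O(\sigma^2).$$

The denominator is of order $1/\sigma$. In A, $(R_1,R_2)\to(6,9/2)$ and the numerator tends to $227/16$. In B, both rates tend to $9/2$ and the numerator tends to $541/8$. Hence $\kappa>0$ for small $\sigma$. ∎

## Appendix C: Proof of Lemma 3

By (10) and (15), $\langle\min\{d,d^2\}\rangle$ and $\langle|\nu_1-1|\rangle$ are $O(\epsilon)$. Expanding the fourth power of the distance before projection gives

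$$\mathbb E_t\,d(t+1)^4\le d^4-4\epsilon d^2\big[g(\Lambda)-g(\Lambda^*)\big]+K(\epsilon^2d^2+\epsilon^4).$$

By (7) and (15), $\langle\min\{d^3,d^4\}\rangle\le K(\epsilon\langle d^2\rangle+\epsilon^3)$. Since $d^2\le\min\{d,d^2\}+\min\{d^3,d^4\}$, we obtain $\langle d^2\rangle=O(\epsilon)$ and $\langle\min\{d^3,d^4\}\rangle=O(\epsilon^2)$. The Cauchy–Schwarz inequality and $|\nu_1-1|\le d$ then give

$$\langle d^3\rangle=O(\epsilon^{3/2}),\qquad\langle d\,|\nu_1-1|\rangle\le\langle d^3\rangle^{1/2}\langle|\nu_1-1|\rangle^{1/2}=O(\epsilon^{5/4}).\tag{25}$$

Write $\mathbf z(t+1)=\mathbf z-\epsilon\mathbf s+\mathbf p$, where $\mathbf p$ is the effect of the projection. We have $\|\mathbf p\|\le\epsilon\|\mathbf s\|$. Because $\mathbf z^*>0$, we also have $\mathbf p=0$ unless $d+\epsilon\|\mathbf s\|\ge1/K$. Thus

$$\mathbb E_t\big[\|\mathbf p\|(1+d+\epsilon\|\mathbf s\|)\big]\le K\epsilon(d^3+\epsilon^3).$$

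Equation (7) for $\mathbf z$ now gives $\langle\bar{\mathbf s}\rangle=O(\epsilon^{3/2})$.

Let $\boldsymbol\zeta=\Pi(\mathbf z-\mathbf z^*)$. The variable $\tilde c_1$ enters only $s_{\nu_1}$, which $\Pi$ deletes. Smoothness near $\mathbf z^*$ and boundedness elsewhere give

$$\Pi\bar{\mathbf s}=\mathbf H_{\mathcal T}\boldsymbol\zeta+O(d^2+|\nu_1-1|),\qquad\mathbb E_t[\Pi\mathbf s\mathbf s^T\Pi]=\Pi\boldsymbol\Sigma\Pi+O(d).$$

Apply (7) to $\boldsymbol\zeta\boldsymbol\zeta^T$ and divide by $\epsilon$:

$$\mathbf H_{\mathcal T}\langle\boldsymbol\zeta\boldsymbol\zeta^T\rangle+\langle\boldsymbol\zeta\boldsymbol\zeta^T\rangle\mathbf H_{\mathcal T}=\epsilon\,\Pi\boldsymbol\Sigma\Pi+O\big(\langle d^3+d|\nu_1-1|+\epsilon d\rangle+\epsilon^3\big).$$

By (18) and (25), $\langle\boldsymbol\zeta\boldsymbol\zeta^T\rangle=\epsilon\mathbf S+O(\epsilon^{5/4})$. The lemma follows because $\Psi=\boldsymbol\zeta^T\mathbf Q\boldsymbol\zeta+O(d^3+d|\nu_1-1|)$. ∎

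## Appendix D: Proof of Lemma 4

In B, the recursion for $\mathbf z$ does not involve $\lambda$ or $\mu$, and its maximizers are invariant under scaling. After replacing $\mathbf z$ by $\mathbf z/\epsilon$, we may take $\epsilon=1$. Put

$$\rho=1+\mathbf e^T\mathbf z,\qquad\boldsymbol\theta=\Pi\mathbf z/\rho,\qquad\theta=\|\boldsymbol\theta\|,$$

so that $m=\langle1/\rho\rangle$. Since $\mathbf e>0$, $\theta$ is bounded. Constants below do not depend on $\delta\in(0,1]$ or on $\mathbf z(0)$.

We have $\bar{\mathbf s}=\bar{\mathbf s}_0+O(\delta)$, where $\bar{\mathbf s}_0$ is a subgradient of $g_0$ at $\mathbf z$. Subadditivity gives $g_0(\mathbf z+\mathbf e)\le g_0(\mathbf z)$, and $g_0((\rho-1)\mathbf e)=0$. The subgradient inequality at these two points, together with (14), yields

$$\mathbf e^T\bar{\mathbf s}_0\le0,\qquad\boldsymbol\theta^T\bar{\mathbf s}_0\ge\theta^2/K.\tag{26}$$

Smoothness near the ray and boundedness elsewhere give

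$$\bar{\mathbf s}_0=\|\mathbf z^*\|\mathbf H\boldsymbol\theta+O(\theta^2+1/\rho),\qquad\mathbb E_t\mathbf s\mathbf s^T=\boldsymbol\Sigma+O(\theta+\delta+1/\rho).\tag{27}$$

*Step 1: $m\ge\delta/K$.* We have $\mathbf z^T\bar{\mathbf s}=g_0(\mathbf z)+\frac94\delta\alpha_3\ge\delta(\rho-1)/K$. Indeed, either $\alpha_3\ge e_{\alpha_3}(\rho-1)/2$, or (14) gives $g_0\ge(\rho-1)/K$. Equation (7) for $\|\mathbf z\|^2$ therefore gives $\langle\rho\rangle\le K/\delta$. Jensen's inequality proves the claim.

*Step 2: $\langle\rho^{-2}\rangle=o(m)$.* Let $\Delta=\rho(t+1)-\rho(t)$. Projection can only increase $\rho$, so (26) gives $\mathbb E_t\Delta\ge-K\delta$.

Let $x^{\min}$ be the lower bound on $x_3$. Given the other gains, $\Delta$ is affine in $C_3\in(0,x^{\min})$ with slope $-e_{\alpha_3}$. The density of $C_3$ is bounded below on this interval. Hence $\mathbb E_t\min\{\Delta^2,1\}\ge1/K$.

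For an integer $n\ge1$, define $\Phi$ on $[1,\infty)$ through

$$\Phi'(\rho)=\begin{cases}\rho,&\rho\le n+1,\\ \big[n+1-\frac1n\log\frac\rho{n+1}\big]^+,&\rho>n+1.\end{cases}$$

Then $0\le\Phi'\le K_n/\rho$ for some $K_n$. Also, $\Phi''=1$ below $n+1$, and $\Phi''\ge-1/(n\rho)$ almost everywhere. Since $\rho+\Delta\ge1$, we have $\rho/(\rho+\Delta)\le1+|\Delta|$. Taylor's formula with integral remainder gives

$$\Phi(\rho+\Delta)-\Phi(\rho)\ge\Phi'(\rho)\Delta+\tfrac12\min\{\Delta^2,1\}\,\mathbb I\{\rho\le n\}-\frac{\Delta^2(1+|\Delta|)}{2n\rho}.$$

By (7), $\langle\mathbb I\{\rho\le n\}\rangle\le K(K_n\delta+1/n)m$. Moreover, $\rho^{-2}\le\mathbb I\{\rho\le n\}+1/(n\rho)$. Letting $\delta\to0$ and then $n\to\infty$ proves the claim.

*Step 3: moments of $\boldsymbol\theta$.* Let $f$ be a homogeneous polynomial of degree $k\in\{2,4\}$ on $\mathcal T$, and set $F(\mathbf z)=\rho f(\boldsymbol\theta)$. This function is homogeneous of degree one in $\mathbf z+\mathbf e$. Where $\theta$ is bounded, it is Lipschitz and its third derivatives are $O(\rho^{-2})$.

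Let $\eta$ be one quarter of the smallest entry of $\mathbf e$. Outside the event $\mathcal A=\{\rho\ge2,\ \|\mathbf s\|\le\eta\rho\}$, both the increment of $F$ and its first two Taylor terms contribute $O(\rho^{-2})$ in expectation, by (h1+). With $\hat{\mathbf s}=\Pi\mathbf s-(\mathbf e^T\mathbf s)\boldsymbol\theta$, expansion on $\mathcal A$ gives

$$\mathbb E_tF(\mathbf z(t+1))-F(\mathbf z)=-\nabla f^T\bar{\mathbf s}+(k-1)f\,\mathbf e^T\bar{\mathbf s}+\frac{\mathbb E_t[\hat{\mathbf s}^T\nabla^2f\,\hat{\mathbf s}]}{2\rho}+J+O(\rho^{-2}),\tag{28}$$

where $J$ is the expected effect of the projection on $\mathcal A$.

The term $J$ is bounded. No projection occurs on $\mathcal A$ if $\theta\le\eta$, so $J=O(\theta^3)$. If $f=\theta^k$, then $J\le0$. This is because $F=\|\Pi\mathbf z\|^k/\rho^{k-1}$, and projection neither decreases $\rho$ nor increases the distance to the ray.

For $f=\theta^k$, equations (7), (26), and (28) give

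$$\langle\theta^k\rangle\le K\big\langle\delta\theta^{k-1}+\theta^{k-2}/\rho+\rho^{-2}\big\rangle.$$

By Young's inequality and Steps 1 and 2,

$$\langle\theta^2\rangle\le K(\delta^2+m)=O(m),\qquad\langle\theta^4\rangle\le K(\delta^4+\langle\rho^{-2}\rangle)=o(m).$$

The Cauchy–Schwarz inequality now shows that

$$\mathcal E:=\theta^3+(\theta+\delta+1/\rho)/\rho+\delta\theta\qquad\text{satisfies}\qquad\langle\mathcal E\rangle=o(m).$$

For $f=\boldsymbol\theta^T\mathbf A\boldsymbol\theta$ with symmetric $\mathbf A=\Pi\mathbf A\Pi$, (27) turns the right side of (28) into

$$-2\|\mathbf z^*\|\,\boldsymbol\theta^T\mathbf A\mathbf H\boldsymbol\theta+\operatorname{tr}(\mathbf A\boldsymbol\Sigma)/\rho+O(\mathcal E).$$

Applying (7) to a basis of such matrices and comparing with (18) gives

$$\langle\boldsymbol\theta\boldsymbol\theta^T\rangle=\frac m{\|\mathbf z^*\|}\,\mathbf S+o(m).$$

*Step 4: conclusion.* By scale invariance, $\Psi=\|\mathbf z^*\|^2\boldsymbol\theta^T\mathbf Q\boldsymbol\theta+O(\mathcal E)$. Hence $\langle\Psi\rangle=-\kappa\|\mathbf z^*\|m+o(m)$. Likewise, $\delta(|\bar v_1|+|\bar v_2|)=O(\mathcal E)$. Finally, (7) for $\mathbf z$ shows that $\langle\bar{\mathbf s}\rangle$ is the average expected effect of the projection, which is $O(\langle\theta^3+\rho^{-2}\rangle)=o(m)$. ∎
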